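# Online Learning under Hidden Convexity Is Computationally Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Losses are hidden convex if a single change of variables, unknown to the learner, makes all of them convex. When this map is well conditioned, gradient descent minimizes any sum of such losses in polynomial time. Online gradient descent has sublinear regret under an additional Hessian compatibility condition and can fail without it. We show that no other efficient algorithm can take its place. If injective one-way functions exist, then no polynomial-time learner has regret $\mathrm{poly}(d,\kappa)\,T^{1-\gamma}$ for any $\gamma>0$, where $d$ is the dimension and $\kappa$ bounds all regularity constants. This holds even if every loss is revealed as an explicit program, the adversary is oblivious, and one point has zero loss in every round. Unconditionally, such a regret bound requires $2^{\Omega(d/\log d)}$ oracle queries, which nearly matches exponential weights on a net. In contrast, losses that are affine in the hidden coordinates admit regret $\widetilde{\mathcal O}(\sqrt{dT})$ in polynomial time.

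**Keywords:** Online learning, Hidden convexity, Reparameterization, Computational lower bounds, Query complexity

## 1 Introduction

We consider a learner who picks $w_t$ from a convex set $\mathcal W\subset\mathbb R^d$ in rounds $t=1,\dots,T$, then observes a loss $f_t$, and seeks to control

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^T f_t(w).$$

The losses are *hidden convex*: $f_t=h_t\circ q$, where each $h_t$ is convex and $q$ is an unknown diffeomorphism onto a convex set. This structure appears in reinforcement learning, control and revenue management, where $q$ often depends on an unknown environment [7].

For offline optimization, not knowing $q$ costs only polynomial factors. Fatkhullin, He and Hu [7] proved that projected gradient methods reach a global minimum in polynomially many steps, with exact or stochastic gradients.

The online theory requires more structure. Amid and Warmuth [2] identified reparameterized gradient flow with mirror flow when $(Dq\,Dq^\top)^{-1}$, viewed as a function of the hidden variable, is a Hessian. Under this compatibility condition, Ghai, Lu and Hazan [10] proved that online gradient descent (OGD) has regret $\mathcal O(T^{2/3})$, and they asked whether the condition is needed. Barakat et al. [3] improved the rate to $\mathcal O(\sqrt T)$ and constructed an incompatible planar map on which OGD has linear regret.

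That example defeats one algorithm. Exponential weights [9] on a net of $\mathcal W$ still has regret of order $\sqrt T$ up to logarithms, at a cost exponential in $d$. Follow-the-perturbed-leader also applies to nonconvex losses [1, 15], but it must minimize a linearly perturbed objective, which need not be hidden convex. The following question therefore remains.

> Is there any efficient no-regret algorithm for hidden-convex losses without the compatibility condition?

We show that there is none.

Gaps between offline and online computation are known in discrete settings. Blum [4] used one-way functions to construct a concept class that is efficiently PAC learnable but has no efficient mistake-bound learner. Hazan and Koren [12] proved that an optimization oracle does not make the experts problem efficiently solvable. We borrow from Blum the idea of releasing secrets in the order of a binary tree. Tree-structured adversaries also underlie the lower bounds for swap regret [6, 14]. Our main task is to realize such an adversary by losses that are all convex in one well-conditioned coordinate system.

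The paper makes three contributions.

- Assuming injective one-way functions, we prove that no polynomial-time learner has regret $\mathrm{poly}(d,\kappa)T^{1-\gamma}$, even with a full description of every past loss.
- Unconditionally, we prove that this regret requires $2^{\Omega(d/\log d)}$ queries on instances where $2^{\mathcal O(d\log d)}$ suffice. Both results rest on a general lemma: a family of functions with a common descent field becomes hidden convex after we add a variable and modify the functions on a set that is hard to find.
- We give a polynomial-time algorithm with regret $\widetilde{\mathcal O}(\sqrt{dT})$ when every $h_t$ is affine and past losses can be queried. This class contains the counterexample of [3], so that example cannot be extended to all algorithms in our model.

**Outline.** Section 2 fixes the model. Section 3 presents the hard instance, the algorithm for the affine case and the theorems. Section 4 contains the proofs, and Section 5 concludes.

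## 2 Notation and Theoretical Background

We write $|\cdot|$ for the Euclidean norm and the induced operator norms.

**Definition 1.** Let $\kappa\ge1$. An instance $f_t=h_t\circ q$, $t\le T$, is *$\kappa$-regular* if the following hold.

1. The sets $\mathcal W$ and $\mathcal Y=q(\mathcal W)$ are convex bodies in $\mathbb R^d$ of diameter at most $\kappa$.
2. The map $q$ is a $C^2$ diffeomorphism between neighborhoods of these sets. The first two derivatives of $q$ on $\mathcal W$, and of $q^{-1}$ on $\mathcal Y$, have norm at most $\kappa$.
3. Each $h_t$ is convex and $C^2$ on $\mathcal Y$, with $|h_t|,|\nabla h_t|,|\nabla^2h_t|\le\kappa$.

The learner knows $\mathcal W$, $\kappa$ and $T$, can project onto $\mathcal W$, and may be randomized. It is not given $q$ or $h_t$. We consider two kinds of learner, both of which receive more feedback than in [3, 10].

**Definition 2.** A *$Q$-query learner* has unlimited computing power. After round $t$, it may request the value, gradient and Hessian of any $f_s$, $s\le t$, at any point. Its requests and actions number at most $Q$ in total.

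**Definition 3.** A *description* of a loss is a string from which a fixed polynomial-time procedure evaluates the loss and its first two derivatives, at any rational point and to any requested precision. A *polynomial-time learner* receives a description of $f_t$ after round $t$. It runs in time polynomial in $d$, $\kappa$, $T$ and the description length.

Both kinds of learner can solve offline problems efficiently. We recall the argument, which follows [7].

**Lemma 1.** *Let $q$ be as in Definition 1, let $H$ be convex on $\mathcal Y$, and suppose that $F=H\circ q$ has a $\beta$-Lipschitz gradient. After $i\ge1$ steps of projected gradient descent with step size $1/\beta$, the optimality gap is at most $4\beta\kappa^4/(i+2)$.*

*Proof.* By smoothness, one step from $w$ gives $F(w^+)\le F(w')+\beta|w'-w|^2$ for every $w'\in\mathcal W$. Take $w'=q^{-1}((1-\alpha)q(w)+\alpha q(w^*))$, where $w^*$ is a minimizer and $\alpha\in[0,1]$. Then $|w'-w|\le\alpha\kappa^2$, so the gaps satisfy $e_{i+1}\le(1-\alpha)e_i+\beta\kappa^4\alpha^2$. Induction with $\alpha=2/(i+2)$ finishes the proof. ∎

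We use a smooth step $\sigma$ and a smooth ramp $\phi$. Set $\sigma(t)=10t^3-15t^4+6t^5$ on $[0,1]$, with $\sigma=0$ to the left and $\sigma=1$ to the right. Then $\sigma\in C^2$ and $0\le\sigma'\le2$. The function $\phi(t)=\int_0^t\sigma$ is convex and nondecreasing. It vanishes for $t\le0$ and equals $t-\frac12$ for $t\ge1$.

A vector *matches* $k\in\{\pm1\}^n$ if its sign pattern is $k$, with the convention $\operatorname{sign}(0)=1$.

## 3 Hidden-Convex Learning: Constructions and Main Theorems

### 3.1 Motivation and the Hard Instance

We attach a secret key to each node of a binary tree. The loss of a node draws one block of coordinates toward that node's key. It is switched on only when the earlier blocks encode the path to the node: being far from an ancestor's key encodes a left turn, and being close encodes a right turn. The adversary visits the tree from left to right. A learner that has driven the revealed losses to zero then faces the loss of a key it has not seen.

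Fix integers $n\ge L\ge1$ and put

$$N=2n+10,\qquad \Lambda=8nN,\qquad R=2n(2+n\Lambda),\qquad b_j=7+2(L-j)\quad(1\le j\le L).$$

An action is $w=(x,z)$, with $x=(x_1,\dots,x_L)\in(\mathbb R^n)^L$ and $z\in\mathbb R^n$. Thus $d=(L+1)n$. The domain is the convex body

$$\mathcal W=\{(x,z):\ \phi(4|x|^2-1)+\phi(|z|^2-1)\le1\}.\tag{1}$$

On $\mathcal W$ we have $|x|^2\le5/8$ and $|z|^2\le5/2$.

A *node* is a binary word $v$ of length less than $L$, and its *level* is its length plus one. For $i\in\{0,1\}$, let $\mathcal A_i(v)$ be the set of nodes $u$ such that $ui$ is a prefix of $v$. Together, $\mathcal A_0(v)$ and $\mathcal A_1(v)$ are the proper ancestors of $v$.

List the nodes as $v_1,\dots,v_{2^L-1}$ so that each node follows its left subtree and precedes its right subtree. The members of $\mathcal A_1(v)$ then come before $v$, and those of $\mathcal A_0(v)$ come after it.

Each node $v$ has a key $k_v\in\{\pm1\}^n$. If $v$ has level $j$, define

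$$\rho_v(x)=2N\,|Rx_j-k_v|^2,$$

$$\ell_v(x)=\log(1+\rho_v)-1-n\sum_{u\in\mathcal A_0(v)}\sigma(N-\rho_u)-n\sum_{u\in\mathcal A_1(v)}\sigma(\rho_u-b_j).\tag{2}$$

We call the terms of the two sums *gates*.

Lemma 2 below gives a single vector field along which every $\ell_v$ decreases wherever it is positive. One would like to straighten this field and obtain convexifying coordinates, but following it for unit time may distort distances exponentially. We therefore take only a very short step along it, and a narrow well in the variable $z$ supplies the rest of the descent.

The well has its own key $k_*\in\{\pm1\}^n$. Let $K=n^{c_1}$, where the absolute constant $c_1$ is fixed in Lemma 2, and set

$$z_*=\frac{k_*}{16n},\qquad \delta=\frac1{512n^2},\qquad G(r)=8K\,\phi(1-r/\delta).\tag{3}$$

The function $G$ is convex and nonincreasing, with $G(0)=4K$ and $G(r)=0$ for $r\ge\delta$.

> **Algorithm 1: The oblivious adversary**
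>
> **Input:** $n$, $L$ and a horizon $T<2^L$.
>
> 1. Draw $k_*$ and the keys $k_v$ independently and uniformly.
> 2. For $t=1,\dots,T$, use the loss
> $$f_t(x,z)=\sum_{u\in\mathcal A_1(v_t)\cup\{v_t\}}\phi\big(\ell_u(x)-G(|z-z_*|^2)\big).$$

Only the keys indexed by

$$\mathcal S=\{*\}\cup\bigcup_{t\le T}\big(\{v_t\}\cup\mathcal A_0(v_t)\cup\mathcal A_1(v_t)\big)$$

have to be drawn, and $|\mathcal S|\le2nT$. The other keys may be fixed arbitrarily.

### 3.2 Lower Bounds

**Theorem 1 (Query complexity).** *There are absolute constants $c_0,n_0$ such that the following hold whenever $n\ge n_0$, $1\le L\le n$ and $1\le T<2^L$.*

1. *For every choice of keys, Algorithm 1 produces an $n^{c_0}$-regular instance. Its losses are nonnegative and have a common zero in $\mathcal W$.*
2. *Every $Q$-query learner has $\mathrm{Reg}_T\ge T/2$ with probability at least $1-2nTQ\,2^{-n}$.*

When the learner can inspect the losses, we protect the keys by a standard cryptographic assumption.

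**Assumption 1 (Injective one-way function).** There is a polynomial-time computable function $\mathsf{lock}$, injective on each $\{\pm1\}^n$, such that every randomized polynomial-time algorithm recovers a uniform $k\in\{\pm1\}^n$ from $(1^n,\mathsf{lock}(k))$ with probability $n^{-\omega(1)}$.

**Theorem 2 (Time complexity).** *Suppose that Assumption 1 holds. Fix an integer $p\ge1$, and let $T=n^p$ and $L=\lceil\log_2(T+1)\rceil$. The losses of Algorithm 1 have descriptions that can be generated in polynomial time, with lengths bounded by a polynomial in $n$ that does not depend on $p$. Given these descriptions, every polynomial-time learner has $\mathrm{Reg}_T\ge T/2$ with probability $1-n^{-\omega(1)}$.*

**Corollary 1.** *Let $c,\gamma>0$, and suppose that a learner has $\mathbb E\,\mathrm{Reg}_T\le(d\kappa)^cT^{1-\gamma}$ on all $\kappa$-regular instances.*

1. *In the query model, it needs $2^{\Omega(d/\log d)}$ queries on a family of instances with $\kappa,T\le\mathrm{poly}(d)$.*
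2. *Under Assumption 1, it is not a polynomial-time learner.*

The proofs are in Section 4.

**Remark 1.** The obstruction is purely computational. A $1/T$-net of $\mathcal W$ needs at most $(1+2\kappa T)^d$ points, and exponential weights [9] on it has expected regret $\mathcal O(\kappa^2+\kappa\sqrt{dT\log(1+\kappa T)})$. When $\kappa,T\le\mathrm{poly}(d)$, this takes $2^{\mathcal O(d\log d)}$ queries. The exponent in Corollary 1 is therefore optimal up to logarithmic factors.

### 3.3 Losses That Are Affine in the Hidden Coordinates

If $h_s$ is affine, then $f_s^2$ is convex in the same hidden coordinates. The learner can thus build a regularizer from the losses without knowing $q$. Assume $|f_t|\le1$, which can be arranged by rescaling, and put $\Gamma=d\log(1+\kappa^4T)$.

> **Algorithm 2: Regularization by past losses**
>
> **Input:** $T$ and $\eta=\min\{1/2,\sqrt{\Gamma/T}\}$.
>
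> For $t=1,\dots,T$, run projected gradient descent on $\sum_{s<t}(f_s+\eta f_s^2)$ to find a point $w_t$ with optimality gap at most $\eta$, and play $w_t$.

**Theorem 3 (Affine case).** *On a $\kappa$-regular instance with affine $h_t$ and $|f_t|\le1$, Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le9\sqrt{dT\log(1+\kappa^4T)}.$$

*It takes at most $\lceil12\kappa^8T/\eta\rceil$ gradient steps per round.*

## 4 Analysis

We first construct the descent field, then the convexifying map, and finally analyze the game.

### 4.1 A Common Descent Field

Write $\ell_\circ(x)=4|x|^2-1$ for the function that appears in (1).

**Lemma 2.** *There is an absolute integer constant $c_1\ge1$ such that the following holds with $K=n^{c_1}$, for all large $n$, all $L\le n$ and all keys. There is a $C^2$ vector field $V$ with $|V|,|DV|,|D^2V|\le K$ everywhere, such that each $\ell\in\{\ell_\circ\}\cup\{\ell_v\}_v$ satisfies, for $|x|\le2$,*

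$$|\ell|,\ |\nabla\ell|,\ |\nabla^2\ell|\le K,\qquad\text{and}\qquad\langle\nabla\ell(x),V(x)\rangle\le-1\ \text{ whenever }\ \ell(x)>0.\tag{4}$$

*Proof.* Define the cutoffs

$$\omega_v=\prod_{u\in\mathcal A_0(v)}\sigma(\rho_u-N+2)\prod_{u\in\mathcal A_1(v)}\sigma(N-3-\rho_u).$$

Two distinct nodes of the same level have cutoffs with disjoint closed supports. Indeed, if $u$ is their last common ancestor, then $\rho_u\ge N-2$ on one support and $\rho_u\le N-3$ on the other.

With sums taken over the nodes $v$ of level $j$, set

$$\pi_j=\sum_v\omega_v\frac{k_v}R,\qquad \lambda_j=2+\Lambda\sum_v\omega_v\sum_{u\in\mathcal A_1(v)}\sigma(\rho_u-b_j+1).$$

The $j$th block of the field is

$$V_j(x)=\sigma(5-|x|^2)\,\lambda_j(x)\,\big(\pi_j(x)-x_j\big).$$

The first factor equals $1$ for $|x|\le2$ and vanishes for $|x|^2\ge5$.

Near any point, at most one node of each level contributes to these sums. Each $\omega_v$ is a product of at most $n$ factors with values in $[0,1]$. Each $\rho_u$ and its derivatives are polynomially bounded on $|x|^2\le5$. The product and chain rules therefore give all the stated bounds by $K$, for a suitable absolute $c_1$.

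*Descent of $\ell_\circ$.* We have $2\le\lambda_j\le2+n\Lambda$ and $|\pi_j|^2\le n/R^2$. For $|x|\le2$, it follows that

$$\langle x,V\rangle\le\sum_j\frac{\lambda_j}2\big(|\pi_j|^2-|x_j|^2\big)\le\frac{n^2(2+n\Lambda)}{2R^2}-|x|^2\le\frac18-|x|^2.$$

If $\ell_\circ(x)>0$, then $|x|^2>1/4$, and so $\langle\nabla\ell_\circ,V\rangle=8\langle x,V\rangle\le-1$.

*Descent of $\ell_v$.* Let $v$ have level $j$, and suppose that $|x|\le2$ and $\ell_v(x)>0$. Since $\rho_v$ is polynomially bounded, $\log(1+\rho_v)\le n$ for large $n$. Hence no gate in (2) equals $1$, and

$$\rho_v>1,\qquad \rho_u>N-1\quad(u\in\mathcal A_0(v)),\qquad \rho_u<b_j+1\le N-4\quad(u\in\mathcal A_1(v)).\tag{5}$$

Thus $\omega_u=1$ whenever $u$ is $v$ or an ancestor of $v$. If such a node $u$ has level $i$, then $\pi_i=k_u/R$ and

$$\langle\nabla\rho_u,V\rangle=-2\lambda_i\rho_u.$$

Suppose that $i<j$. Every $u'\in\mathcal A_1(u)$ also lies in $\mathcal A_1(v)$, so (5) gives $\rho_{u'}<b_j+1\le b_i-1$. Hence $\lambda_i=2$. This is the purpose of the staggered thresholds $b_j$: they prevent the speeds from compounding along a path.

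The gates indexed by $\mathcal A_0(v)$ contribute nonpositively to $\langle\nabla\ell_v,V\rangle$. Let $J$ be the number of $u\in\mathcal A_1(v)$ with $\rho_u>b_j$. Then $\lambda_j\ge2+\Lambda J$, and

$$\langle\nabla\ell_v,V\rangle\le-\frac{2\lambda_j\rho_v}{1+\rho_v}+4n\sum_{u\in\mathcal A_1(v)}\sigma'(\rho_u-b_j)\rho_u\le-\lambda_j+8nNJ\le-2.\qquad∎$$

### 4.2 From a Descent Field to Hidden Convexity

The next lemma does not involve the tree and places no restriction on the number of functions. As in the classical convexification of a single function by a monotone transformation [8], we create enough curvature to absorb the nonconvex terms. Here the transformation acts on the domain, and one map serves the whole family.

**Lemma 3.** *Let $K\ge16$, and let $V$ be a $C^2$ field on $\mathbb R^m$ with $|V|,|DV|,|D^2V|\le K$. Let $\mathcal L$ be a family of $C^2$ functions such that (4) holds on $|x|\le2$ for each $\ell\in\mathcal L\cup\{\ell_\circ\}$. Define $\mathcal W\subset\mathbb R^m\times\mathbb R^n$, $z_*$ and $G$ by (1) and (3).*

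*Then there is a $C^2$ diffeomorphism $q$, defined near $\mathcal W$, such that $q(\mathcal W)$ is convex and every function*

$$g_\ell(x,z)=\phi\big(\ell(x)-G(|z-z_*|^2)\big),\qquad\ell\in\mathcal L,$$

*is convex in the coordinates $q$. The diameter of $q(\mathcal W)$ and the first two derivatives of $q$ and $q^{-1}$ are bounded by a fixed polynomial in $K$ and $n$.*

*Proof.* **Step 1: Centering the well.** Let

$$\psi(z)=z-\sigma(2-2|z|^2)\,z_*,\qquad r=|\psi(z)|^2.$$

Since $|D\psi-I|\le8|z_*|\le1/2$, the map $\psi$ is a diffeomorphism of $\mathbb R^n$. It vanishes at $z_*$, so $|\psi(z)|\ge|z-z_*|/2$.

If either $r$ or $|z-z_*|^2$ is less than $\delta$, then $|z-z_*|<2\sqrt\delta$. In that case $|z|^2\le1/2$, and hence $r=|z-z_*|^2$. Moreover, $\psi$ fixes every point with $|z|\ge1$, so it maps the unit ball onto itself. These two facts give, for all $z$,

$$G(|z-z_*|^2)=G(r),\qquad \phi(|z|^2-1)=\phi(r-1).\tag{6}$$

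**Step 2: The map.** Put $\mu=1/(200K^4)$ and $s=\mu e^r$. For $0\le r<3$,

$$\mu\le s\le\frac1{9K^4}.\tag{7}$$

By the contraction principle, the equation

$$x=a-sV(a)\tag{8}$$

has a unique solution $a=a(x,z)$. It is $C^2$ by the implicit function theorem. Define

$$\tau(r)=\frac\mu2r+4K-G(r),\qquad \bar\tau(r)=\int_0^1\tau'(\xi r)\,d\xi,\qquad \nu(a)=2-|a|^2.$$

The function $\tau$ is concave, with $\tau(0)=0$ and $\tau'\ge\mu/2$. Also $\bar\tau$ is $C^2$, $\bar\tau\ge\mu/2$ and $r\bar\tau(r)=\tau(r)$.

The open set $\mathcal U=\{(x,z):r<3,\ |a|<1\}$ contains $\mathcal W$, because on $\mathcal W$ we have $r\le5/2$ and $|a|\le\sqrt{5/8}+sK<1$. On $\mathcal U$, set

$$q(x,z)=(a,\zeta),\qquad \zeta=\sqrt{\nu(a)\bar\tau(r)}\;\psi(z).$$

Then

$$\theta:=\frac{|\zeta|^2}{\nu(a)}=\tau(r).\tag{9}$$

The map $q$ is a $C^2$ diffeomorphism from $\mathcal U$ onto the convex set

$$\mathcal C=\{(a,\zeta):\ |a|<1,\ |\zeta|^2<\tau(3)\nu(a)\}.$$

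Its inverse is obtained by computing $r=\tau^{-1}(\theta)$, then $z=\psi^{-1}\big(\zeta/\sqrt{\nu(a)\bar\tau(r)}\big)$, and finally $x$ from (8).

The Jacobians of $\psi$ and of $a\mapsto a-sV(a)$ are within $1/2$ of the identity. We also have $1\le\nu\le2$ and $\tau',\bar\tau\ge\mu/2$. The first two derivatives of $\psi$, $V$, $\tau$ and $\bar\tau$ are polynomially bounded in $K$ and $n$. The chain rule now gives polynomial bounds on the first two derivatives of $q$ and $q^{-1}$. Since $\tau(3)\le4K+1$, the diameter of $\mathcal C$ is polynomially bounded as well.

**Step 3: Second derivatives along lines.** Let dots denote derivatives along an affinely parameterized line in $\mathcal C$. Since $\ddot\nu=-2|\dot a|^2$, direct differentiation gives

$$\ddot\theta=\frac2\nu\Big|\dot\zeta-\frac{\dot\nu}\nu\zeta\Big|^2+\frac{2\theta}\nu|\dot a|^2\ge\theta|\dot a|^2.\tag{10}$$

The function $\tau^{-1}$ is convex and increasing, so $\ddot r\ge0$. Furthermore, $\dot s=s\dot r$ and $\ddot s=s(\dot r^2+\ddot r)\ge0$. From (8),

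$$\dot x=\dot a-s\,DV(a)\dot a-\dot s\,V(a),\qquad \ddot x=-\ddot s\,V(a)-2\dot s\,DV(a)\dot a-s\,D^2V(a)[\dot a,\dot a].$$

Throughout $\mathcal C$ we have $|x|\le2$. Consider $\ell\in\mathcal L\cup\{\ell_\circ\}$ at a point where $\ell(x)>0$. By (4), (7) and $|x-a|\le sK$,

$$-\langle\nabla\ell(x),V(a)\rangle\ge1-sK^3\ge\tfrac34.$$

Write $\ddot\ell$ for the second derivative of $\ell(x)$ along the line. Then

$$\begin{aligned}\ddot\ell&\ge\nabla^2\ell[\dot x,\dot x]+\tfrac34s(\dot r^2+\ddot r)-2sK^2|\dot r||\dot a|-sK^2|\dot a|^2\\&\ge\nabla^2\ell[\dot x,\dot x]+\tfrac s2\dot r^2+\tfrac\mu2\ddot r-|\dot a|^2.\end{aligned}$$

The second line uses $2K^2|\dot r||\dot a|\le\frac14\dot r^2+4K^4|\dot a|^2$ and $5sK^4\le1$. The formula for $\dot x$ also yields

$$2K|\dot x-\dot a|^2\le4s^2K^3\big(|\dot a|^2+\dot r^2\big)\le|\dot a|^2+\tfrac s2\dot r^2.$$

Combining the last two displays, we obtain

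$$\ddot\ell\ge\nabla^2\ell[\dot x,\dot x]+2K|\dot x-\dot a|^2+\tfrac\mu2\ddot r-2|\dot a|^2.\tag{11}$$

We will use the following observation twice. If a $C^2$ function $F$ has nonnegative second derivatives along lines wherever $F>0$, then $\phi\circ F$ is convex. This holds because $\phi'$ and $\phi''$ are nonnegative and vanish on $(-\infty,0]$.

**Step 4: Convexity of the losses.** Let $\ell\in\mathcal L$. By (6) and (9), $g_\ell=\phi(F)$ with

$$F=\ell(x)-G(r)=\ell(x)-\tfrac\mu2r+\theta-4K.$$

Where $F>0$, we have $0\le G(r)<\ell(x)\le K$. Thus (11) applies, and $\theta\ge4K-G(r)\ge3K$. Since

$$\nabla^2\ell[\dot x,\dot x]\ge-2K|\dot a|^2-2K|\dot x-\dot a|^2,$$

inequalities (10) and (11) give $\ddot F\ge(\theta-2K-2)|\dot a|^2\ge0$. Hence $g_\ell\circ q^{-1}$ is convex on $\mathcal C$.

**Step 5: Convexity of the domain.** We have

$$\nabla^2\ell_\circ[\dot x,\dot x]=8|\dot x|^2\ge4|\dot a|^2-8|\dot x-\dot a|^2.$$

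By (11), $\ddot\ell_\circ\ge0$ wherever $\ell_\circ>0$. Together with $\ddot r\ge0$, this shows that $\phi(\ell_\circ(x))+\phi(r-1)$ is convex on $\mathcal C$. By (1) and (6), $q(\mathcal W)$ is the subset of $\mathcal C$ on which this function is at most $1$. It is therefore convex. ∎

### 4.3 Proofs of the Lower Bounds

A point $(x,z)$ *hits* a node $u$ of level $j$ if $x_j$ matches $k_u$. It *hits* $*$ if $z$ matches $k_*$. We write

$$B_u=\sigma(N-\rho_u),\qquad B_*=G(|z-z_*|^2).$$

**Lemma 4.** *The losses of Algorithm 1 have the following properties.*

1. *If $w$ does not hit $u\in\mathcal S$, then $B_u$ vanishes in a neighborhood of $w$.*
2. *The loss $f_t$ is determined by the keys indexed by $\mathcal A_1(v_t)\cup\{v_t\}$ and the functions $B_u$ with $u\in\mathcal A_0(v_t)\cup\{*\}$.*
3. *If $w$ hits no member of $\mathcal A_0(v_t)\cup\{v_t,*\}$, then $f_t(w)\ge1/2$.*

*Proof.* If $x_j$ does not match $k_u$, then $|Rx_j-k_u|\ge1$, so $\rho_u\ge2N>N$. If $z$ does not match $k_*$, then $|z-z_*|^2\ge1/(256n^2)>\delta$. This proves the first claim.

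For $u\in\mathcal A_1(v_t)\cup\{v_t\}$ and $i\in\{0,1\}$, we have $\mathcal A_i(u)\subseteq\mathcal A_i(v_t)$. The second claim therefore follows from (2).

For the third claim, let $u$ be the shortest word in $\mathcal A_1(v_t)\cup\{v_t\}$ with $\rho_u>7$. It exists because $\rho_{v_t}\ge2N$. Each $u'\in\mathcal A_1(u)$ is a shorter word in the same set, so $\rho_{u'}\le7$. Since every threshold $b_j$ is at least $7$, these gates of $\ell_u$ vanish. The gates indexed by $\mathcal A_0(u)$ and the term $B_*$ vanish by the first claim. Thus

$$f_t(w)\ge\phi(\log8-1)\ge\phi(1)=\tfrac12.\qquad∎$$

For $u\in\mathcal S$, put $t(u)=t$ if $u=v_t$ with $t\le T$, and put $t(u)=T$ otherwise. Let $E_u$ be the event that one of $w_1,\dots,w_{t(u)}$ hits $u$. Lemma 4 and the order of the nodes have two consequences.

- **(a)** For $t<t(u)$, the loss $f_t$ depends on $k_u$ only through $B_u$.
- **(b)** If no event $E_u$ occurs, then $f_t(w_t)\ge1/2$ in every round. Indeed, each $u\in\mathcal A_0(v_t)\cup\{v_t,*\}$ has $t(u)\ge t$.

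*Proof of Theorem 1.* Lemmas 2 and 3 give a single map $q$ for which $q(\mathcal W)$ and every $h_t=f_t\circ q^{-1}$ are convex. Each $f_t$ has at most $n$ terms. Hence all quantities in Definition 1 are at most $n^{c_0}$, for an absolute $c_0$ and all large $n$. Since $G(0)=4K$ and $\ell_v(0)\le K$, every loss vanishes at $(0,z_*)\in\mathcal W$. This proves the first statement and shows that $\mathrm{Reg}_T=\sum_tf_t(w_t)$.

For the second statement, fix $u\in\mathcal S$. Condition on the learner's randomness and on all keys except $k_u$. Run the game up to the action of round $t(u)$, and compare it with a modified game in which $B_u$ is replaced by zero. We stop the modified game if the learner exhausts its budget $Q$.

By (a), the queries and actions in the modified game do not depend on $k_u$. Each of them hits $u$ with probability $2^{-n}$. By Lemma 4(1), the learner chooses the same points in both games up to and including the first hit. Therefore $\mathbb P(E_u)\le Q2^{-n}$. A union bound over $\mathcal S$, together with (b), finishes the proof. ∎

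*Proof of Theorem 2.* The description of $f_t$ consists of

- the integers $n,L$ and the word $v_t$;
- the keys $k_u$ for $u\in\mathcal A_1(v_t)\cup\{v_t\}$;
- the strings $\mathsf{lock}(k_u)$ for $u\in\mathcal A_0(v_t)\cup\{*\}$.

For large $n$ we have $L\le n$, so its length is bounded by a fixed polynomial in $n$.

To evaluate $B_u$ from $\mathsf{lock}(k_u)$, compute the sign pattern $k$ of the relevant block and test whether $\mathsf{lock}(k)=\mathsf{lock}(k_u)$. If so, then $k=k_u$ by injectivity, and the formula for $B_u$ can be used. If not, then $B_u$ and its derivatives vanish at that point by Lemma 4(1). By Lemma 4(2), this evaluates $f_t$ and its derivatives correctly at every point, in polynomial time.

Given a polynomial-time learner, we construct an inverter for $\mathsf{lock}$. On input $\mathsf{lock}(k)$, it picks $u\in\mathcal S$ uniformly, uses its input as $\mathsf{lock}(k_u)$, and draws the other keys itself. For $t<t(u)$, the description of $f_t$ does not contain $k_u$. The inverter can therefore simulate the learner, with exactly the right distribution, up to the action of round $t(u)$. It applies $\mathsf{lock}$ to the sign pattern of the relevant block of each action and outputs any preimage it finds.

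This inverter runs in polynomial time and succeeds with probability

$$\frac1{|\mathcal S|}\sum_{u\in\mathcal S}\mathbb P(E_u)\ge\frac1{2n^{p+1}}\,\mathbb P\Big(\bigcup_{u\in\mathcal S}E_u\Big).$$

By Assumption 1, the union has probability $n^{-\omega(1)}$. The theorem follows from (b). ∎

*Proof of Corollary 1.* Choose an integer $p$ with $p\gamma>c(c_0+2)$, and take $T$ and $L$ as in Theorem 2. Then $d=\Theta(n\log n)$ and $\kappa=n^{c_0}$, so $(d\kappa)^cT^{1-\gamma}=o(T)$.

The regret on these instances is nonnegative. For large $n$, its average over the keys is therefore at least $T/4$ for every $2^{n/2}$-query learner by Theorem 1, and for every polynomial-time learner by Theorem 2. In either case some choice of keys violates the assumed bound. Since $n=\Theta(d/\log d)$, both claims follow. ∎

### 4.4 Proof of Theorem 3

The argument combines the be-the-leader inequality [13] with the log-determinant potential of [5, 11].

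Let $a_t=\nabla h_t$, $g_t=h_t+\eta h_t^2$ and $y_t=q(w_t)$. Fix $y_0\in\mathcal Y$, and define, for the analysis only,

$$\Psi_t(y)=\sum_{s\le t}g_s(y)+\frac\eta{\kappa^2}|y-y_0|^2,\qquad A_t=\frac I{\kappa^2}+\sum_{s\le t}a_sa_s^\top.$$

Then $\nabla^2\Psi_t=2\eta A_t$. Let $\bar y_t$ minimize $\Psi_t$ on $\mathcal Y$, and put $\Delta_t=g_t(y_t)-g_t(\bar y_t)$.

The last term of $\Psi_t$ takes values in $[0,\eta]$, so $y_t$ minimizes $\Psi_{t-1}$ up to an error of $2\eta$. Writing $|y|_A^2=y^\top Ay$, we obtain

$$\eta|y_t-\bar y_t|_{A_t}^2\le\Psi_t(y_t)-\Psi_t(\bar y_t)\le2\eta+\Delta_t.$$

Set $\beta_t=|a_t|_{A_t^{-1}}$. Since $\eta\le1/2$ and $|h_t|\le1$, we have $|\Delta_t|\le2\beta_t|y_t-\bar y_t|_{A_t}$. Hence $\Delta_t^2\le8\beta_t^2+4\beta_t^2\Delta_t/\eta$, which implies

$$\Delta_t\le4\beta_t^2/\eta+\sqrt8\,\beta_t.$$

Moreover,

$$\beta_t^2=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$

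Since $|a_t|\le\kappa$, summing over $t$ gives $\sum_t\beta_t^2\le\Gamma$.

Next, $g_t(\bar y_t)\le\Psi_t(\bar y_t)-\Psi_{t-1}(\bar y_{t-1})$. Telescoping yields $\sum_tg_t(\bar y_t)\le\sum_tg_t(y)+\eta$ for every $y\in\mathcal Y$. As $h_t\le g_t\le h_t+\eta$, we conclude that

$$\mathrm{Reg}_T\le\eta(T+1)+\frac{4\Gamma}\eta+\sqrt{8\Gamma T}.$$

If $\sqrt{\Gamma/T}\le1/2$, the right side is at most $9\sqrt{\Gamma T}$. Otherwise, $\mathrm{Reg}_T\le2T\le4\sqrt{\Gamma T}$.

Finally, $|\nabla f_s|$ and $|\nabla^2f_s|$ are at most $\kappa^2$. Each objective in Algorithm 2 is thus hidden convex with a $3\kappa^4T$-Lipschitz gradient, and Lemma 1 gives the stated number of steps. ∎

## 5 Conclusion

Hidden convexity with polynomial regularity constants makes offline optimization efficient, but it does not do the same for online learning. The separation is unconditional in the query model, and it persists for explicitly given losses if injective one-way functions exist. An efficient learner therefore needs further structure, such as Hessian compatibility, access to the reparameterization, or affine hidden losses.

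Our instances have $\kappa$ polynomial in the dimension, and we have not optimized the exponent. The theorems do not determine the best regret of an efficient learner when $\kappa$ is an absolute constant. It would also be interesting to know whether injectivity can be removed from Assumption 1.

## References

[1] N. Agarwal, A. Gonen and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.

[2] E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

[3] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

[4] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23(5):990–1000, 1994.

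[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.

[7] I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[8] W. Fenchel. *Convex Cones, Sets, and Functions*. Lecture notes, Princeton University, 1953.

[9] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[10] U. Ghai, Z. Lu and E. Hazan. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.

[11] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[12] E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

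[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[14] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

[15] A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.
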